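# Boundary Distance Suffices: Near-Optimal Source Estimation and a Sharp Depth Threshold for Graph Neural Networks on Random Epidemic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward contact tracing seeks the node that started an outbreak. Graph neural networks (GNNs) can be trained to imitate the maximum-likelihood source estimator, but little is known about the depth they need or their transfer from small outbreaks to large ones. We study susceptible-infectious outbreaks of size $N$ on two random networks with bounded degrees, all at least three. The first is a Galton–Watson tree with log-concave delays satisfying a mild regularity condition. The second is a configuration-model graph on $M$ nodes with exponential delays and $N\le M^{1-\epsilon_0}$.

We prove that a core of boundedly many nodes, those farthest from any healthy node, determines the normalized source likelihoods to any prescribed accuracy. One finite GNN that receives these distances is therefore nearly optimal at all large outbreak sizes, and its output layer can be trained at a single fixed size. Without nonlocal input features, the required depth is $c_1\log N+c_2\log\log N$, with explicit constants. Within a bounded number of layers of this value, the best achievable accuracy rises from nearly zero to nearly that of maximum likelihood.

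## I. Introduction

A contact tracer usually learns who has been infected long after the order of the infections has been lost. The best way to rank possible sources from such a snapshot is by likelihood. On an irregular network, however, the likelihood is a sum over exponentially many infection orders with unequal weights.

Tan, Yu, Chen and Poor [1] proposed to learn this quantity. Their algorithm, DeepTrace, gives each node a few inexpensive features, including its distance to the boundary of the outbreak, and trains a GNN on small examples. Their approximation theorem allows one more layer than the diameter of the outbreak, with parameters chosen for the given graph. Their experiments suggest much more: a single model may work at all sizes. In this paper we prove such a statement for random networks and determine how much depth the boundary distance saves.

### A. Related Works

Shah and Zaman [2] showed that, on regular trees with exponential delays, the likelihood is proportional to rumor centrality. Khim and Loh [4] obtained bounded confidence sets in that setting, and Addario-Berry et al. [5] found their optimal size up to a constant in the exponent. On irregular random trees, rumor centrality has a positive detection probability [3], and this transfers to sparse random graphs for spreading times $o(\log M)$. These guarantees do not show that it matches maximum likelihood. Khim and Loh list general networks and local algorithms as open directions. Dawkins, Li and Xu [7] construct valid confidence sets on arbitrary graphs, without an optimality guarantee.

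The closest estimator to ours is leaf stripping [6], which reduces a uniform attachment tree to a bounded set that is likely to contain the root. We need a stronger property: the remaining set must also determine the likelihoods of its members.

GNNs were applied to source detection in [8] and [1]. General limits on their depth and on generalization across sizes appear in [9] and [10]. We know of no earlier sharp depth result for source detection.

Our main external tools are the extreme-value theorem of Addario-Berry and Reed [11] and the Brascamp–Lieb inequality [12]. The idea that noisy observations deep in a tree can be as useful as exact ones comes from robust reconstruction for the Ising model [13], [14]. The log-concavity of posteriors under Gaussian noise is exploited in [15]. For binary search trees, the description of the tail $\sigma$-field by limiting subtree proportions is given in [16].

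### B. Main Contributions

The following results hold in the two models of Section II-A.

- **Sufficiency.** The boundary distances in a bounded core determine the normalized likelihood vector up to any prescribed $\ell_1$ error. This gives a nearly optimal estimator that runs in linear time (Theorem 1).
- **Depth.** We locate, up to an additive constant, the number of layers needed by a GNN with local inputs. The lower bound allows unlimited width and random node labels (Theorem 2).
- **Training.** For a specific architecture, every output layer with small loss at one sufficiently large outbreak size is accurate at all larger sizes (Theorem 3).

They rest on a result for the tree model: all information that persists in arbitrarily late generations is contained in the average infection times of the branches (Theorem 4).

## II. Source Estimation Problem Formulation

### A. Epidemic Spreading Model

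The edges of an *underlying network* $\mathbb G$ carry independent delays with density $f$. The source $s$ is infected at time $0$. The infection time $T_w$ of a node $w$ is the smallest total delay along a path from $s$ to $w$. The *epidemic network* $\mathbb G_N$ is induced by the first $N$ infected nodes. All other nodes are *healthy*.

Fix a degree distribution $(p_d)$ on $\{3,\dots,\Delta\}$. Let $\nu_k=(k+1)p_{k+1}/\sum_d dp_d$, and let $\mu\ge2$ be the mean of $\nu$.

**Model T.** The network is a Galton–Watson tree rooted at $s$. The root has degree law $p$, and every other node has offspring law $\nu$. The density $f$ vanishes on $(-\infty,0)$. On $(0,\infty)$ it is positive, continuously differentiable and log-concave, and for some constant $A$ it satisfies
$$|xf'(x)|\le A(1+x)^Af(x). \tag{1}$$
This covers exponential delays, and gamma and Weibull delays with shape at least one.

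**Model C.** The network is the configuration model on $M$ nodes, of which $p_dM+O(1)$ have degree $d$, for $3\le d\le\Delta$. That is, half-edges are paired uniformly at random. The source is uniform, the delays are exponential with mean one, and $N\le M^{1-\epsilon_0}$ for a fixed $\epsilon_0>0$. This range extends well past the scale $\sqrt M$ at which the outbreak begins to contain cycles. We ignore the event that $\mathbb G$ is disconnected, whose probability tends to zero.

Limits are taken as $N\to\infty$, uniformly over admissible $M$. Constants may depend on $p$, $f$ and $\epsilon_0$. We write $O_P(1)$ for a quantity that is bounded in probability.

### B. Backward Contact Tracing

Let $\mathbb P(\mathbb G_N\mid v)$ be the probability, given $\mathbb G$, that an epidemic started at $v$ produces $\mathbb G_N$. Put
$$\pi_N(v)=\frac{\mathbb P(\mathbb G_N\mid v)}{\sum_u\mathbb P(\mathbb G_N\mid u)}.$$
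For every nonnegative isomorphism-invariant function $H$,
$$\mathbb E\,H(\mathbb G,\mathbb G_N,s)=\mathbb E\sum_v\pi_N(v)H(\mathbb G,\mathbb G_N,v). \tag{2}$$
In Model C this is Bayes' rule. In Model T it follows from the mass-transport principle [17], which says that, under any invariant rule, the root sends and receives the same expected mass. To obtain (2), let $u$ send to $v$ the expectation of $\pi_N(v)H(\mathbb G,\mathbb G_N,v)$ for an epidemic started at $u$.

The *top-$k$ accuracy* of a score vector is the probability that $s$ is among its $k$ highest-scoring nodes, with ties broken at random. By (2), $\pi_N$ maximizes this accuracy for every $k$. We call scores $\hat\pi$ *$\epsilon$-accurate* if
$$\mathbb P\Big(\sum_v|\hat\pi(v)-\pi_N(v)|>\epsilon\Big)\le\epsilon .$$
Such scores have top-$k$ accuracy within $2\epsilon$ of the optimum for all $k$.

## III. Source Estimation from Boundary Distances

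Let $b(v)$ be the number of hops from $v$ to the nearest healthy node. The *deficit* of $v$ is
$$\operatorname{def}(v)=\max_u b(u)-b(v).$$
This is the boundary distance feature of [1], normalized by subtraction instead of division.

For a delay $X$, let $\kappa(\theta)=\log\mathbb Ee^{\theta X}$. Define $\alpha,\theta,\gamma>0$ by
$$\mu\,\mathbb Ee^{-\alpha X}=1,\qquad \theta\kappa'(\theta)-\kappa(\theta)=\log\mu,\qquad\gamma=\kappa'(\theta).$$
The existence of $\theta$ is checked in Appendix D. Here $\alpha$ is the growth rate of the outbreak, and $\gamma$ is the delay per hop along its slowest paths.

### A. Node Features Construction

In a rooted tree, let $\omega(w,u)$ be the probability that a walk from $w$, moving at each step to a uniformly chosen child, visits $u$. Fix positive integers $K,q,j,h$, and put $R=K+j+h$. Root the radius-$R$ ball around $v$ at $v$, unfolding it into a tree if it contains a cycle.

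1. For each $u$ in generation $K+j$, set $\hat\beta_u=h+\min b(u')$, where $u'$ ranges over the descendants of $u$ in generation $R$.
2. For each $w$ in generation $K$, set $\hat Y_w=-\gamma\sum_u\omega(w,u)\hat\beta_u$, summing over generation $K+j$.
3. Subtract from the $\hat Y_w$ their mean. Clip the results to $[-q,q]$ and round them down to multiples of $2^{-q}$.

The feature $\chi(v)$ is the isomorphism type of the first $K$ generations with these marks. It takes finitely many values. Adding a constant to $b$ does not change it, so it can be computed from the deficits.

### B. The Estimator

A *table* is a map $\psi$ from the values of $\chi$ to $[0,1]$.

> **Algorithm 1**
>
> **Input:** $\mathbb G_N$, the degrees of its nodes in $\mathbb G$, a table $\psi$ and an integer $C_0$.
>
> 1. Compute all deficits by one breadth-first search from the boundary.
> 2. Output $\hat\pi(v)=\psi(\chi(v))$ if $\operatorname{def}(v)\le C_0$, and $\hat\pi(v)=0$ otherwise. (If $\max b\le C_0+R$, output zero everywhere.)

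**Theorem 1.** *In Model T or Model C, for every $\epsilon>0$ there are parameters, a table and an integer $N_0$, all independent of $N$ and $M$, such that Algorithm 1 is $\epsilon$-accurate for every $N\ge N_0$. The algorithm runs in time $O(N)$. Its second step is an $R$-layer GNN with a finite message alphabet. With probability tending to one, that step reads only the core*
$$\{v\in\mathbb G_N:\operatorname{def}(v)\le C_0+R\},$$
*with its edges and deficits. The core has $O_P(1)$ nodes.*

Theorem 1 is not evident even for regular trees. There the likelihood depends on branch sizes, which count the whole outbreak. The deficits in the core are set by a bounded number of unusually slow paths.

## IV. Depth and Training of the GNN

### A. The Depth Threshold

We now withhold the boundary distance. An *$L$-layer GNN with local inputs* is any rule that scores each node using only $N$ and the node's radius-$L$ ball in $\mathbb G$. The ball is marked with infection states and, if desired, independent identically distributed labels. This includes message-passing networks of any width without global pooling. Define
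$$L_N=\frac{\log N}{\alpha\gamma}+\frac{3\log\log N}{2\theta\gamma}.$$

**Theorem 2.** *In Model T or Model C, for every $\epsilon>0$ and $k\ge1$ there is a constant $C$ such that the following hold for all large $N$.*

1. *Some GNN with local inputs and at most $L_N+C$ layers is $\epsilon$-accurate.*
2. *Every GNN with local inputs and at most $L_N-C$ layers has top-$k$ accuracy at most $\epsilon$.*

For exponential delays, $\alpha=\mu-1$ and $\theta\gamma=\gamma-1$, where $\gamma>1$ solves $\gamma-1-\log\gamma=\log\mu$. On the $3$-regular tree this gives
$$L_N\approx0.373\log N+0.894\log\log N.$$
The diameter of that outbreak is about $8.62\log N$ [19], some 23 times the leading term of $L_N$.

Theorems 1 and 2 also separate the two features used in [1]. The proportion of infected neighbors is local, so at any fixed depth its top-$k$ accuracy tends to zero. The boundary distance permits nearly optimal accuracy at fixed depth.

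### B. Training on Small Outbreaks

Simulate outbreaks of size $n$, and label the feature at the true source with its normalized likelihood. The loss of a table is
$$\mathcal L_n(\psi)=\mathbb E\,|\psi(\chi(s))-\pi_n(s)|.$$

**Theorem 3.** *The parameters in Theorem 1 and a number $\delta>0$ can be chosen so that, for every training size $n\ge N_0$:*

1. *some table has $\mathcal L_n(\psi)\le\delta$;*
2. *every table with $\mathcal L_n(\psi)\le2\delta$ makes Algorithm 1 $\epsilon$-accurate for every $N\ge N_0$.*

*For exponential delays and the same degree law, one may train in Model T and predict in Model C.*

A table has a fixed number of entries. Hoeffding's inequality, applied to a finite net of tables, shows that empirical loss minimization finds a table as in part 2 with any prescribed confidence. The number of simulations needed does not depend on $n$, $N$ or $M$.

## V. The Information in a Large Snapshot

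Consider Model T. We order children at random and name nodes by their positions. A statement about a fixed node is understood on the event that the node exists. Let $|w|$ be the generation of $w$, let $X_w$ be the delay on the edge into $w$, and let $\bar x=\mathbb EX$. Define
$$\mathcal F_K=\sigma\big(\mathbb G,\ T_u-T_{u'}:|u|,|u'|\ge K\big),\qquad\mathcal F_\infty=\bigcap_K\mathcal F_K .$$
Thus $\mathcal F_K$ describes an observer who knows every infection time from generation $K$ onward, up to a common shift.

For $w\ne s$, define the *branch average*
$$Y_w=\lim_{j\to\infty}\Big(\sum_{|u|=|w|+j}\omega(w,u)T_u-j\bar x\Big)=T_w+\xi_w,\qquad \xi_w=\sum_{u\ne w}\omega(w,u)(X_u-\bar x).$$
The limit exists in $L^2$, because every node has at least two children and hence
$$\sum_{|u|=|w|+i}\omega(w,u)^2\le2^{-i}. \tag{3}$$
Let $\mathcal Y_K$ be generated by the shape of the first $K$ generations and the differences $Y_w-Y_{w'}$ with $|w|=|w'|=K$.

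**Theorem 4.** *In Model T, every bounded $\mathcal F_\infty$-measurable variable $F$ satisfies $\mathbb E[F\mid\mathcal Y_K]\to F$ in $L^2$.*

The error $\xi_w$ does not shrink as $K$ grows, and the number of such errors grows exponentially. The proof shows that they nevertheless cause no loss in the limit.

Three lemmas connect Theorem 4 to snapshots. Let $\beta_w$ be the distance from $w$ to its nearest healthy descendant, counting $w$ itself. Let $\chi_\infty$ be obtained from Step 3 of Section III-A, at $v=s$, with $Y_w$ in place of $\hat Y_w$.

**Lemma 1.** *The quantities $b(s)$, $\max_vb(v)$ and $\beta_w$, for fixed $w\neq s$, all equal $L_N+O_P(1)$. For every $C$, the nodes with $b(v)\ge L_N-C$ lie within $O_P(1)$ hops of $s$.*

**Lemma 2.** *For all $K,q$ and $\delta>0$, there are $j,h$ such that $\mathbb P(\chi(s)\ne\chi_\infty)\le\delta$ for large $N$. This also holds with the ordering of children retained.*

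**Lemma 3.** *There is an $\mathcal F_\infty$-measurable probability vector $\pi_\infty$, positive at every node, such that $\pi_N(v)\to\pi_\infty(v)$ in probability for every fixed $v$.*

The three lemmas also hold in Model C, with the same limits, under a coupling with Model T (Appendix G).

## VI. Conclusion

In the random networks considered here, a bounded core of boundary distances retains almost all the information that a snapshot holds about its source. This yields a nearly optimal GNN of fixed size, a guarantee for training on small outbreaks, and a depth threshold with a bounded window.

We have not bounded how the constants grow as $\epsilon\to0$. The training result concerns an output table on fixed features, and it does not cover gradient descent for the architecture of [1]. Networks with nodes of degree one or two, networks with many short cycles, and outbreaks that reach a positive fraction of the population remain outside our results.

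## Appendix

Throughout, $C$ and $c$ denote positive constants that may change from line to line.

### A. Proof of Theorems 1 and 3

Let $a_N$ be either $\max b$ or $L_N$. The second choice is needed for Theorem 2. Put $\mathcal C=\{v\in\mathbb G_N:b(v)\ge a_N-C_0\}$, and take $N$ large.

By Lemma 1, we can fix $C_0$ so that $\mathbb P(s\notin\mathcal C)\le\epsilon^2/8$. By (2) and Markov's inequality, $\pi_N$ has mass at most $\epsilon/2$ outside $\mathcal C$, except with probability $\epsilon/4$. The set $\mathcal C$ lies within $O_P(1)$ hops of $s$. Lemma 3 therefore gives $c_0>0$ such that $\min_{\mathcal C}\pi_N\ge c_0$, except with probability $\epsilon/4$.

Set $\delta=c_0\epsilon^2/40$. If $\mathcal L_N(\psi)\le5\delta$, then (2) gives
$$\mathbb E\sum_v\pi_N(v)\,|\psi(\chi(v))-\pi_N(v)|\le c_0\epsilon^2/8 .$$
The sum is thus at most $c_0\epsilon/2$, except with probability $\epsilon/4$. Combining the three bounds,
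$$\mathbb P\Big(\sum_v\big|\psi(\chi(v))\mathbf 1_{\{v\in\mathcal C\}}-\pi_N(v)\big|>\epsilon\Big)\le\frac{3\epsilon}4. \tag{4}$$

We next construct a good table. Let $F=\pi_\infty(s)$. As $q\to\infty$, the $\sigma$-fields generated by the ordered versions of $\chi_\infty$ increase to $\mathcal Y_K$. By Theorem 4, we can choose $K,q$ so that $\psi^*(\chi_\infty)=\mathbb E[F\mid\chi_\infty]$ is within $\delta/4$ of $F$ in $L^1$. Reordering children preserves both $F$ and the law of the model, so $\psi^*$ depends only on the isomorphism type. Set $\psi^*=0$ on types of probability zero.

By Lemmas 2 and 3, there are $j,h,N_0$ such that, for $N\ge N_0$,
$$\mathbb P(\chi(s)\ne\chi_\infty)\le\delta/2,\qquad\mathbb E|\pi_N(s)-F|\le\delta/4 .$$
Hence $\mathcal L_N(\psi^*)\le\delta$. Moreover, the laws of $\chi(s)$ at any two sizes $n,N\ge N_0$, in either model, are within $\delta$ in total variation.

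Suppose that $\mathcal L_n(\psi)\le2\delta$. Then $|\psi-\psi^*|(\chi(s))$ has mean at most $3\delta$ at size $n$, and at most $4\delta$ at size $N$. So $\mathcal L_N(\psi)\le5\delta$, and (4) applies. The exceptional event $\max b\le C_0+R$ has probability tending to zero. This proves the accuracy claims.

Since $b$ changes by at most one along an edge, the radius-$R$ ball of a node with deficit at most $C_0$ lies in the core. The core has $O_P(1)$ nodes by Lemma 1. After deficits are truncated at $C_0+R+1$, there are finitely many types of marked balls. Color refinement identifies the unfolded type in $R$ rounds, and a GNN with injective aggregation implements color refinement [18]. A final lookup gives the score. All of this takes time $O(N)$. ∎

### B. Proof of Theorem 2

For part 1, use Lemma 1 to choose $C_1$ such that $\mathbb P(\max b>L_N+C_1)\le\epsilon/4$. In layer $i$, each node learns whether a healthy node lies within $i$ hops. Outside the event just bounded, all values of $b$ are known after $\lceil L_N+C_1\rceil$ layers. A further $R$ layers compute the scores in (4), with $a_N=L_N$ and $\psi=\psi^*$.

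For part 2, take an $L$-layer rule. Let $\sigma(v)$ be the score that it would give $v$ if every node were infected, with ties broken by independent labels. Choose $r$ with $k2^{-r}\le\epsilon/3$. Call a node a *winner* if its value of $\sigma$ is among the $k$ highest in its radius-$2r$ ball.

A ball of radius $r$ contains at most $k$ winners, because the lowest of them is within $2r$ hops of all the others. Let every winner send unit mass to each node within $r$ hops. Each node receives at most $k$. A winner whose radius-$r$ ball is a tree sends at least $2^r$. Mass transport, or double counting in Model C, gives
$$\mathbb P(s\text{ is a winner})\le k2^{-r}+o(1).$$

If $b(s)>L+2r$, then the actual scores equal $\sigma$ throughout the radius-$2r$ ball of $s$. In that case $s$ can be in the top $k$ only if it is a winner. By Lemma 1, $\mathbb P(b(s)\le L+2r)\le\epsilon/3$ when $L\le L_N-C$ and $C$ is large. ∎

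### C. Proof of Theorem 4

**Step 1: three generations smooth a shift.** For $w\ne s$, let $Q_x$ be the joint law of the shape of the subtree at $w$ and the infection times at least three generations below $w$, when $T_w=x$. We show that
$$\int\big(\sqrt{dQ_x}-\sqrt{dQ_{x'}}\big)^2\le I\,(x-x')^2 \tag{5}$$
for a constant $I$. Deeper delays do not depend on $x$, and there are finitely many shapes of depth three. It therefore suffices to fix one such shape and consider its leaf times.

Put the root at time $0$. Let $z$ be the vector of times in generations one and two, and let $t$ be the vector of leaf times. Their joint density is $\tilde\varrho(z,t)=\prod_ef(X_e)$. Put $\varrho(t)=\int\tilde\varrho(z,t)\,dz$ and $m=\min_u t_u$.

Suppose $m>0$ and $|y|<m/2$. The map $\varphi_y(a)=a+y\min(a/m,1)$ is an increasing bijection of $[0,\infty)$ that adds $y$ to every leaf time. Changing variables gives
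$$\varrho(t+y\mathbf 1)=\int\tilde\varrho(\varphi_yz,\varphi_yt)\prod_u\varphi_y'(z_u)\,dz .$$
Each delay becomes $X_e+yc_e$ with $0\le c_e\le X_e/m$, and each Jacobian factor is $1$ or $1+y/m$. By (1), the $y$-derivative of the integrand is bounded on the bounded domain of integration. At $y=0$ its absolute value is at most $\tilde\varrho\,S$, where
$$S=\frac Cm\sum_e(1+X_e)^A .$$

A log-concave density is bounded, so $\mathbb P(m\le a)\le Ca^3$ and $\mathbb Em^{-5/2}<\infty$. The delays have all moments, so Hölder's inequality gives $\mathbb ES^2<\infty$. By Cauchy–Schwarz,
$$\int(\partial_{\mathbf 1}\sqrt\varrho)^2\,dt\le\mathbb ES^2/4.$$
On each line parallel to $\mathbf 1$, the function $\sqrt\varrho$ is locally Lipschitz where $m>0$, tends to zero as $m\downarrow0$, and vanishes where $m\le0$. Integrating its derivative along these lines and applying Cauchy–Schwarz again proves (5).

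**Step 2: a gradient bound.** Let $\mathcal A_K$ be generated by the first $K$ generations and their delays. By martingale convergence,
$$v_K:=\mathbb E\operatorname{Var}(F\mid\mathcal A_K)\to0 .$$
Since $F$ is $\mathcal F_{K+3}$-measurable, it is a bounded function $\Phi$ of the tree and the time differences from generation $K+3$ onward.

Fix the shape of the first $K$ generations, and let $T=(T_w)_{|w|=K}$. For a real vector $t$, let $g(t)$ and $v(t)$ be the mean and variance of $\Phi$ under $Q_t=\bigotimes_wQ_{t_w}$. Then $g(T)=\mathbb E[F\mid\mathcal A_K]$, and $g$ is invariant under common shifts.

Squared Hellinger distance is subadditive over products. Hence (5) and Cauchy–Schwarz give
$$|g(t')-g(t)|\le\sqrt I\,\|t'-t\|_2\Big(\|\Phi-g(t)\|_{L^2(Q_t)}+\|\Phi-g(t)\|_{L^2(Q_{t'})}\Big).$$
Thus $g$ is Lipschitz. Letting $t'\to t$ yields $\|\nabla g\|_2^2\le4Iv$ almost everywhere. Since $T$ has a density,
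$$\mathbb E\|\nabla g(T)\|_2^2\le4Iv_K. \tag{6}$$

**Step 3: making the noise log-concave.** The variables $\xi_w$ with $|w|=K$ are independent, identically distributed, and independent of $\mathcal A_K$. By (3), $\mathbb Ee^{\lambda\xi_w}\le e^{C\lambda^2}$ for small $|\lambda|$.

Let $U(x)=\sqrt{1+x^2}$. Add to each $\xi_w$ an independent variable with density proportional to $e^{-U(x/D)}$, where $D$ is a large constant. Call the sum $\xi'_w$, and write its density as $e^{-V}$. Then
$$D^2V''(y)=\mathbb E_yU''\Big(\frac{y-\xi}D\Big)-\operatorname{Var}_yU'\Big(\frac{y-\xi}D\Big),$$
where the subscript means that the law of $\xi$ is tilted by $e^{U(y/D)-U((y-\xi)/D)}$. This weight lies between $e^{-|\xi|/D}$ and $e^{|\xi|/D}$.

We have $U''=(1+x^2)^{-3/2}\le1$ and $|(\log U'')'|\le3/2$. It follows that, for all $y$,
$$\frac{D^2V''(y)}{U''(y/D)}\ge\frac{\mathbb Ee^{-5|\xi|/(2D)}}{\mathbb Ee^{|\xi|/D}}-\frac{\mathbb E[\xi^2e^{4|\xi|/D}]}{D^2\,\mathbb Ee^{-|\xi|/D}} .$$
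The right side exceeds $1/2$ for large $D$. For such a $D$, we have $V''>0$ and $J:=\mathbb E[1/V''(\xi'_w)]<\infty$.

**Step 4: a conditional variance bound.** We use the following form of the Brascamp–Lieb inequality. Consider a probability density proportional to $\rho\,e^{-W}$, where $\rho$ is log-concave and $W$ is $C^2$ with positive definite Hessian. Then every bounded Lipschitz $\phi$ satisfies
$$\operatorname{Var}\phi\le\mathbb E\big[\nabla\phi^{\mathsf T}(\nabla^2W)^{-1}\nabla\phi\big].$$
The smooth case is [12, Theorem 4.1], and the case used here follows by mollification.

Write $[t]$ for the projection of $t$ onto $\mathbf 1^\perp$. Given the shape, $[T]$ is a linear image of independent log-concave variables, so it has a log-concave density $\rho$. Let $Z=[T+\xi']$. Given $Z$, the density of $\xi'$ is proportional to
$$\rho(Z-[\xi'])\prod_we^{-V(\xi'_w)},$$
and $g(T)=g(Z-\xi')$. Apply the inequality and take expectations. Since $\xi'$ is independent of $T$ and of the shape, (6) gives
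$$\mathbb E\operatorname{Var}\big(g(T)\mid Z,\text{shape}\big)\le\mathbb E\sum_w\frac{(\partial_wg(T))^2}{V''(\xi'_w)}\le4IJv_K .$$
The vector $Z$ is obtained from the differences of the $Y_w$ by adding independent noise. Conditioning on $\mathcal Y_K$ therefore predicts $F$ at least as well, and
$$\|F-\mathbb E[F\mid\mathcal Y_K]\|_2\le(1+2\sqrt{IJ})\sqrt{v_K}\to0 . \qquad∎$$

### D. Proof of Lemma 1 in Model T

We first check that $\theta$ exists. Let $\lambda_0\in(0,\infty]$ be the right endpoint of the domain of $\kappa$. If $\lambda_0<\infty$, log-concavity makes $f(x)e^{\lambda_0x}$ nondecreasing, so $\kappa$ and $\kappa'$ diverge at $\lambda_0$. If $\lambda_0=\infty$, then $\kappa'$ diverges because $X$ is unbounded. The function $\lambda\kappa'(\lambda)-\kappa(\lambda)$ is the Legendre transform of $\kappa$ evaluated at $\kappa'(\lambda)$. In both cases it therefore increases from $0$ to $\infty$ on $(0,\lambda_0)$.

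We use two known results.

- The number of infections by time $t$, multiplied by $e^{-\alpha t}$, converges in probability to a positive finite limit [20]. With $t_N=\alpha^{-1}\log N$, the time $\tau_N$ of the $N$th infection therefore satisfies
$$\tau_N=t_N+O_P(1). \tag{7}$$
- Let $\overline T_n$ be the largest passage time from a non-root node to its descendants $n$ generations below. For bounded supercritical branching, with $\kappa$ finite near $0$ and near $\theta$, [11, Theorem 3] gives
$$\mathbb P\Big(\Big|\overline T_n-\gamma n+\frac3{2\theta}\log n\Big|>y\Big)\le Ce^{-cy}.$$

Let $\beta^\circ(a)=\min\{n\ge0:\overline T_n>a\}$. Given $T_w$, the value $\beta_w(t)$ of $\beta_w$ at time $t$ has the law of $\beta^\circ(t-T_w)$. Define
$$\ell(a)=\gamma^{-1}\Big(a+\frac3{2\theta}\log(1+a)\Big)\quad(a\ge0),\qquad\ell(a)=0\quad(a<0).$$
Since $\overline T_n$ increases with $n$, we have $\beta^\circ(a)\le n$ exactly when $\overline T_n>a$. Taking $n$ near $\ell(a)\pm y$ gives, uniformly in $a$,
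$$\mathbb P(|\beta^\circ(a)-\ell(a)|>y)\le Ce^{-cy}. \tag{8}$$

Choose $y_0$ so that the bound in (8) is at most $1/2$. If $\beta^\circ(a)>\ell(a)+y_0+i$, then each of the at least $2^i$ descendants in generation $i$ has no healthy descendant within $\ell(a)+y_0$ hops. Each of them has been infected for time at most $a$, and their subtrees are independent. The event thus has probability at most $2^{-2^i}$. Consequently,
$$\sup_a\mathbb Ee^{\lambda(\beta^\circ(a)-\ell(a))}<\infty\qquad\text{for every }\lambda>0.$$

When $T_w\le t$, we have $\ell(t-T_w)\le\ell(t)-T_w/\gamma$. Hence
$$\mathbb E\sum_{w\ne s,\ T_w\le t}e^{\lambda(\beta_w(t)-\ell(t))+|w|}\le C_\lambda\sum_{n\ge1}\big(e\Delta\,\mathbb Ee^{-\lambda X/\gamma}\big)^n .$$
The right side is finite for large $\lambda$ and does not depend on $t$.

Take $t=t_N+x$ with $x$ fixed, so that $\ell(t)=L_N+O(1)$. Simultaneously for all infected $w\ne s$, we obtain
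$$b(w)\le\beta_w(t)\le L_N+O_P(1)-|w|/\lambda. \tag{9}$$
For fixed $w$, (8) gives $\beta_w(t)=L_N+O_P(1)$. Also, $b(s)=1+\min_{|w|=1}\beta_w$. All these distances are nondecreasing in $t$, so (7) transfers the bounds to time $\tau_N$. The lemma follows. ∎

### E. Proof of Lemma 2 in Model T

For $|w|=K$, let $A_w(t)=\sum_{|u|=K+j}\omega(w,u)\beta_u(t)$. Call an error *negligible* if it tends to zero in probability when first $N\to\infty$ and then $j\to\infty$. We claim that, for each fixed $x$,
$$A_w(t_N+x)=c_{N,j}+(x-Y_w)/\gamma+\text{a negligible error}, \tag{10}$$
where the deterministic number $c_{N,j}$ depends on neither $w$ nor $x$.

Put $t=t_N+x$ and $\mathrm e(a)=\mathbb E\beta^\circ(a)-\ell(a)$. By (8), the function $\mathrm e$ is bounded. Decompose
$$\beta_u(t)=\ell(t-T_u)+\mathrm e(t-T_u)+\zeta_u .$$
We average each term with the weights $\omega(w,u)$.

Given $\mathcal A_{K+j}$, the $\zeta_u$ are independent and centered, with bounded variances. By (3), their average has variance $O(2^{-j})$.

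For fixed $j$, we have $\ell(t-T_u)=\ell(t_N)+(x-T_u)/\gamma+o(1)$. The first terms therefore average to $\ell(t_N)+(x-Y_w-j\bar x)/\gamma$, up to a negligible error.

For the middle terms, let $S_j$ be a sum of $j$ independent delays. Its density is log-concave with maximum $O(j^{-1/2})$, so shifting it by $y$ changes it by $O(|y|j^{-1/2})$ in total variation. Fix $i<j$, condition on $\mathcal A_{K+i}$, and group the terms by their ancestor $u'$ in generation $K+i$. The groups are independent, so the whole average has conditional variance $O(2^{-i})$. The average within the group of $u'$ has conditional mean
$$\mathbb E\big[\mathrm e(t_N+x-T_{u'}-S_{j-i})\mid T_{u'}\big].$$
By the shift bound, this differs from $\mathbb E\,\mathrm e(t_N-S_j)$ by an amount that tends to zero as $j\to\infty$, uniformly in $N$. Since $i$ is arbitrary, (10) holds with
$$c_{N,j}=\ell(t_N)-j\bar x/\gamma+\mathbb E\,\mathrm e(t_N-S_j).$$

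Apply (10) on a fine finite grid of values of $x$. Because $A_w$ is nondecreasing, (7) shows that (10) also holds at $x=\tau_N-t_N$. After centering over generation $K$, the numbers $-\gamma A_w(\tau_N)$ and $Y_w$ thus differ negligibly. The centered $Y_w$ have continuous laws. For large $j$ and then large $N$, the rounded values consequently agree with probability at least $1-\delta/2$.

It remains to recover $\beta_u$ from $b$. We claim that $\hat\beta_u=\beta_u$ whenever
$$h\le\beta_u\le b(u)+2h.$$
Following the path from $u$ to its nearest healthy descendant gives $\hat\beta_u\le\beta_u$. Conversely, let $u'$ be a descendant $h$ generations below $u$, and let $z$ be a nearest healthy node to $u'$. If $z$ descends from $u$, then $h+b(u')\ge\beta_u$ by the triangle inequality. Otherwise the path from $u'$ to $z$ passes through $u$, and $h+b(u')\ge2h+b(u)\ge\beta_u$.

By Lemma 1, for large $h$ and then large $N$, the condition holds throughout generation $K+j$ with probability at least $1-\delta/2$. ∎

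### F. Proof of Lemma 3 in Model T

Fix $v$, and let $\mathbb P_v$ describe the epidemic started at $v$ on the same tree. For $K>|v|$, the vector $[(T_w)_{|w|=K}]$ has an everywhere positive density under both sources. Indeed, the delays into generation $K$ have a positive density on an orthant, and every line parallel to $\mathbf 1$ meets every translate of that orthant.

Let $\Lambda_K$ be the ratio of these two densities. It is the likelihood ratio $d\mathbb P_v/d\mathbb P$ on $\mathcal F_K$. By reverse martingale convergence, $\Lambda_K\to\Lambda^v$ in $L^1$, where $\Lambda^v$ is the likelihood ratio on $\mathcal F_\infty$. The two laws are equivalent there, so $\Lambda^v>0$.

Let $\mathbb G_N^K$ consist of all nodes before generation $K$ together with the earliest remaining nodes, $N$ in total. This set is $\mathcal F_K$-measurable. Under either source, it equals $\mathbb G_N$ with probability tending to one. For every event $E$ determined by $(\mathbb G,\mathbb G_N)$, it follows that
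$$|\mathbb P_v(E)-\mathbb E[\Lambda_K;E]|\le\mathbb P_v(\mathbb G_N\ne\mathbb G_N^K)+\mathbb E[\Lambda_K;\mathbb G_N\ne\mathbb G_N^K]\to0 .$$
The bound is uniform in $E$, so
$$\frac{\pi_N(v)}{\pi_N(s)}-\mathbb E[\Lambda_K\mid\mathbb G,\mathbb G_N]\to0\quad\text{in }L^1. \tag{11}$$

By truncation and Theorem 4, $\Lambda^v$ can be approximated in $L^1$ by a bounded function of the ordered $\chi_\infty$. By Lemma 2, it can then be approximated by a function of $(\mathbb G,\mathbb G_N)$ for all large $N$. Hence $\mathbb E[\Lambda^v\mid\mathbb G,\mathbb G_N]\to\Lambda^v$ in $L^1$. Letting $K\to\infty$ in (11) gives
$$\pi_N(v)/\pi_N(s)\to\Lambda^v\quad\text{in }L^1. \tag{12}$$

To normalize, let $H(v)$ indicate that some maximizer of $b$ is more than $r$ hops from $v$. If $H(s)=H(v)=0$, then $|v|\le2r$. By (2),
$$\mathbb E\sum_{|v|>2r}\pi_N(v)\le2\,\mathbb EH(s). \tag{13}$$
By Lemma 1, the right side is arbitrarily small when $r$ and then $N$ are large.

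In particular, with probability close to one, the radius-$2r$ ball carries at least half the mass of $\pi_N$. Passing to the limit on finite sets with (12), we get $\sum_v\Lambda^v\le2\sum_{|v|\le2r}\Lambda^v$ with probability close to one. So $\sum_v\Lambda^v<\infty$ almost surely. Now (12) and (13) prove the lemma, with $\pi_\infty(v)=\Lambda^v/\sum_u\Lambda^u$. ∎

### G. Proof of Lemmas 1–3 in Model C

We reveal the pairing one half-edge at a time. When $i$ nodes have been revealed, the next partner belongs to a new node with offspring law $\nu$, up to a total variation error $O(i/M)$. An exploration of $i$ nodes can therefore be coupled with Model T with failure probability $O(i^2/M)$.

If $N\le M^{1/3}$, this couples $\mathbb G_N$ and its neighbors. These determine $b$ and $\pi_N$, and the lemmas follow. Assume from now on that $N>M^{1/3}$.

Fix $x$, put $t=t_N+x$, and take a sufficiently small constant $\eta>0$. Note that $t=\Theta(\log M)$. Since $\log\mu/(\mu-1)\le\log2$ and $\gamma>2.67$,
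$$\mu^{L_N}\le M^{0.26+o(1)}. \tag{14}$$

**Step 1: growth.** Start the epidemic at any node $z$. Let $\tau_i(z)$ be the time of the $i$th infection, and let $B_i$ be the number of edges leaving the first $i$ infected nodes. The increments of $B_i$ are bounded, and their conditional means are $\alpha+O(i/M)$.

Put $i_0=\lceil M^\eta\rceil$. Azuma's inequality gives $B_i=\alpha i\,(1+O(M^{-\eta/3}))$ for $i_0\le i\le M^{1-\eta}$. Given the $B_i$, the waiting times are independent exponentials with rates $B_i$. Bernstein's inequality then gives, throughout this range,
$$\tau_i(z)-\tau_{i_0}(z)=\alpha^{-1}\log(i/i_0)+o(1).$$
Both estimates fail with superpolynomially small probability, so they hold for all $z$ simultaneously. Coupling the first $i_0$ infections from $s$ with Model T proves (7).

We also obtain an event $\mathcal E$, of probability $1-o(1)$, on which
$$\tau_i(z)\ge\alpha^{-1}\log(i/M^{2\eta})\qquad\text{for all }z\text{ and all }i\le M^{1-\eta}.$$
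On $\mathcal E$, for $0\le a\le t$, at most $M^{2\eta}e^{\alpha a}$ nodes lie within passage time $a$ of any given node.

**Step 2: infections arriving from outside.** Suppose that we have revealed a subgraph $\mathcal H$ with at most $\sqrt M$ nodes, together with its delays, and have chosen a set $W$ of its nodes. For a half-edge $y$ of $\mathcal H$ that is still unpaired, let $a(y)$ be the passage time inside $\mathcal H$ from its node to $W$. Call $y$ *dangerous* if its node is infected through $y$ by time $t-a(y)$. We claim that
$$\mathbb P(\mathcal E\text{ holds and at least }k\text{ half-edges are dangerous})\le\big(|W|M^{5\eta-\epsilon_0}\big)^k. \tag{15}$$

Run the epidemic, revealing the remaining partners and delays at each node when it becomes infected. On $\mathcal E$, at most $M^{1-\eta}$ nodes are infected by time $t$. A dangerous half-edge reached from the $i$th of them must satisfy
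$$a(y)\le\min\{t,\ t-\alpha^{-1}\log(i/M^{2\eta})\}.$$
The set of such $y$ is determined by $\mathcal H$ and $W$. Its size is at most $\Delta|W|M^{4\eta}e^{\alpha t}/i$, since otherwise $\mathcal E$ fails.

Each of the at most $\Delta$ pairings made at step $i$ hits a given half-edge with conditional probability at most $1/M$. Since $e^{\alpha t}=O(M^{1-\epsilon_0})$, the bounds on the conditional probabilities sum to at most $|W|M^{5\eta-\epsilon_0}$. A union bound over $k$-tuples of pairings proves (15).

**Step 3: nodes near the source.** Let $r_0=\lceil9\Delta\eta t\rceil$. Reveal the neighborhood $\mathcal H$ of $s$ to radius $\lceil r_0+(1+\eta)L_N\rceil$. By (14), with probability $1-o(1)$ it has at most $M^{1/3}$ nodes and agrees with Model T. This is the coupling used in the lemmas.

For each $w\ne s$ with $|w|\le r_0$, choose as its *witness* a nearest descendant that is healthy at time $t$ in the tree. By (9), all the witnesses lie in $\mathcal H$ with probability $1-o(1)$. There are $M^{O(\eta)}$ of them.

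If a witness is infected in the graph by time $t$, then the last edge outside $\mathcal H$ on its infection path gives a dangerous half-edge. By (15) with $k=1$, this has probability $o(1)$. Conversely, every node of $\mathcal H$ that is infected in the tree is infected in the graph. So, with probability $1-o(1)$, the values $\beta_w(t)$ agree in the two models for all $1\le|w|\le r_0$.

**Step 4: nodes far from the source.** The expected number of paths from $s$ with $i$ edges and total delay at most $\eta t$ is at most $(\Delta\eta t)^i/i!$. Hence, with probability $1-o(1)$, no node more than $8\Delta\eta t$ hops from $s$ is infected by time $\eta t$. Add this property to $\mathcal E$.

Fix a node $v$, and reveal its neighborhood to radius $r_1=\lceil3\log_2\log M\rceil$. Call a pairing with a previously revealed node a *collision*. With probability $1-o(1/M)$, there is at most one collision. Then at least $2^{r_1-1}$ nodes at depth $r_1$ have unpaired half-edges.

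From one half-edge of each such node in turn, reveal a new node and explore the *branch* rooted there to depth $\lfloor\ell((1-\eta)t)+y_0\rfloor$. Abandon the branch at a collision, or when it reaches $M^{1/3}$ nodes. Call it successful if it is completed and contains a witness whose passage time from the branch root exceeds $(1-\eta)t$. By (8), (14) and the coupling, each branch succeeds with conditional probability at least $1/2-o(1)$.

In total, $M^{1/3+o(1)}$ nodes are revealed, so four or more collisions have probability $o(1/M)$. For any fixed $k$, with probability $1-o(1/M)$ we can therefore choose $k$ successful branches that are touched by no collision and do not contain $s$. Let $W$ contain one witness from each, and let $\mathcal H$ be everything revealed in this step.

Suppose that $\mathcal E$ holds and $v$ is more than $r_0$ hops from $s$. Then every branch root is infected after time $\eta t$. A witness cannot be reached by time $t$ along its branch from the root. If all $k$ witnesses are infected by time $t$, each branch thus contains a dangerous half-edge. For large fixed $k$, (15) bounds the probability of this by $o(1/M)$.

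A union bound over $v$ now shows that, with probability $1-o(1)$, every node more than $r_0$ hops from $s$ satisfies, at time $t$,
$$b(v)\le r_1+1+\ell((1-\eta)t)+y_0=L_N-\Omega(\log M).$$

**Step 5: conclusion.** Appendices D and E pass from the fixed times $t_N+x$ to $\tau_N$ using only (7) and monotonicity. Steps 1, 3 and 4 therefore prove Lemmas 1 and 2 in Model C.

For Lemma 3, only the definition of $\mathbb G_N^K$ changes. Declare the nodes before generation $K$ infected and delete them. Run the epidemic on the remaining graph, starting each generation-$K$ node at its passage time inside the radius-$K$ ball. Stop when the total count is $N$.

The resulting set is determined by the graph, the differences of these starting times, and the delays outside the ball. The likelihood ratio of these data is $\Lambda_K$. The set equals $\mathbb G_N$ provided that the ball is fully infected by time $\tau_N$ and no outside path improves the time of a generation-$K$ node. Both conditions hold with probability $1-o(1)$ under either source, because the neighborhood of $s$ is a tree to a radius tending to infinity. Thus (11) holds, and the rest of Appendix F is unchanged. ∎
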